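# On Pruning the Segment Borders of Naïve Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A naïve Bayesian classifier built from frequency estimates changes its prediction only on segment borders, where the class distribution of an attribute changes. Elomaa and Rousu, who proved this, suspected that the borders on which no prediction changes cannot be discarded efficiently.

We show that the answer depends on the number of classes. With two classes, $m$ examples, and $T$ segment borders, all redundant borders of a segmented sample can be found in time $m^2(T\log m)^{O(1)}$. Under the Strong Exponential Time Hypothesis, time $m^{2-\varepsilon}T^{O(1)}$ does not suffice.

With three classes it is NP-hard, for every fixed $0<\gamma<1$, to tell whether all $T$ borders are needed or at most $T^\gamma$ are. With any fixed number of classes from four up, and under the Exponential Time Hypothesis, the complexity of finding the needed borders in a table with $N$ entries is $2^{\Theta(\sqrt{N/\log N})}$.

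## 1 Introduction

Numerical attributes are commonly discretized before Naïve Bayes is applied to them. It helps to know beforehand which cut points can matter. Elomaa and Rousu [7] proved that the *decision boundaries* of the classifier, the cut points across which some prediction changes, all lie on *segment borders*. These can be collected in one scan over the sorted data.

Whether a given segment border is a decision boundary depends on the values of the other attributes, and there are exponentially many such *contexts*. Elomaa and Rousu asked whether some segment borders can nevertheless be ruled out efficiently [7, Sect. 4.2]. They expected that a linear-time method would be hard to find and that any method would need too many contexts [7, Sect. 5]. To our knowledge, neither a polynomial-time algorithm nor a lower bound has been given since.

In this paper we determine how far the set of segment borders can be pruned. The number of attributes is part of the input throughout. For two classes, polynomially many contexts reveal every decision boundary, and the coarsest discretization that preserves all predictions can be computed exactly. The running time is quadratic in the number of examples, up to logarithms and a polynomial in the number of borders. Under the Strong Exponential Time Hypothesis (SETH) the exponent two is optimal. In particular, there is then no linear-time method.

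For three classes the suspicion holds in a strong form. Unless P = NP, a polynomial-time method that never discards a decision boundary must sometimes keep *all* $T$ segment borders when only $T^\gamma$ of them are needed. This remains true for samples in which the most probable class is unique wherever the estimated probability is positive. The bound $T^\gamma$ cannot be lowered to a logarithmic one. For a fixed number of classes, at least four, we find the order of the exponent in the optimal running time, assuming the Exponential Time Hypothesis (ETH).

Sect. 2 defines the classifier and its decision boundaries. Sect. 3 reviews earlier work and states the results that we use. Sect. 4 contains the algorithms and the lower bounds, and Sect. 5 lists what remains open.

## 2 Naïve Bayes

The sample has $m$ examples and $n$ numerical attributes, and we put $N=nm$. The classes are $0,\dots,c-1$, where $c\ge2$. Class $y$ has $m_y>0$ examples.

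The examples sharing one value of an attribute form a *bin*. We identify a bin, or an interval of consecutive bins, with its count vector $V$, where $V_y$ is the number of its examples in class $y$. A *box* is a product $V^1\times\dots\times V^n$ of one interval from each attribute. It is a *cell* if all the intervals are bins. As in [7], probabilities are estimated by unsmoothed frequencies, so the score of class $y$ in a box is

$$S_y=\frac{m_y}{m}\prod_{i=1}^n\frac{V^i_y}{m_y}.$$

Naïve Bayes predicts $\operatorname{win}(S)$, the smallest index of a largest coordinate of $S$. We write $\circ$ for the coordinatewise product of vectors.

A *context* for an attribute is a choice of one bin from each of the other attributes. The border between two adjacent bins is a *decision boundary* if, in some context, the two resulting cells receive different predictions. It is a *segment border* if the two count vectors are not proportional. Segment borders divide the attribute into *segments*. Let $b$ be the number of decision boundaries and $T$ the number of segment borders, both summed over all attributes.

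Scaling a count vector scales all scores by the same factor. Hence every decision boundary is a segment border [7, Theorem 1], and contexts may be formed from segments instead of bins. An attribute with a single segment affects no prediction and can be deleted, so we may assume $n\le T$.

A discretization partitions the cells into boxes. Call it *lossless* if every cell has the same prediction as its box. The following observation shows that the decision boundaries form the unique coarsest lossless discretization.

**Lemma 1.** *A discretization is lossless if and only if its cut points include all decision boundaries.*

*Proof.* If a decision boundary is omitted, two cells with different predictions share a box. If none is omitted, adjacent cells of a box have equal predictions, so all its cells predict the same class $a$. The score vector of the box is the sum of those of its cells. The conditions $S_a>S_y$ for $y<a$ and $S_a\ge S_y$ for $y>a$ are preserved by addition. ∎

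## 3 Pruning Cut Point Candidates

The pruning of cut points goes back to Fayyad and Irani [8], who showed that entropy minimization never needs to cut inside a class-uniform interval. Segment borders were introduced in [5]. For a single attribute and training error they can be pruned further in linear time [6]. For several attributes, Elomaa and Rousu [7] proposed discarding a border if no two classes swap order across it in any context, but had no efficient way to check this.

Later work on multivariate discretization has produced approximation algorithms [4], a fixed-parameter algorithm [13], and exact algorithms [12]. These concern grids whose cells may be labeled freely, and they do not locate the boundaries of Naïve Bayes.

The closest algorithmic result is due to Chan and Darwiche [3]. They compile a two-class naïve Bayesian classifier with $d$ values per attribute into a decision diagram in time $O(nd^{n/2})$. The decision boundaries can be read from the diagram.

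Known hardness results suggest that exponential time is needed even with two classes. It is NP-complete to decide whether a variable influences a threshold function with binary-coded weights [16]. The usual pseudopolynomial algorithm for integer weights does not apply to Naïve Bayes, which multiplies its counts, and splitting integers into two groups of equal product is strongly NP-hard [15]. We get around these obstacles because two distinct class ratios in a sample cannot be very close. It then suffices to keep the extreme members of each group of nearly equal contexts. This device comes from approximation schemes for Subset Sum [11,2].

Our conditional lower bounds rest on two published results.

- Under SETH, Subset Sum with $s$ numbers and target $W$ cannot be solved in time $W^{1-\varepsilon}s^{O(1)}$ for any $\varepsilon>0$ [1].
- Under ETH, 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [10].

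## 4 Finding the Decision Boundaries of Naïve Bayes

We begin with the algorithm for two classes and the matching lower bound. We then turn to three classes, and finally to exact algorithms for the hard cases.

### 4.1 Pruning with Two Classes

Call the border between count vectors $u$ and $v$ *proper* if $u_av_y\ne u_yv_a$ for all classes $a\ne y$. With two classes every segment border is proper. We state the algorithm for proper borders in general, since this also shows where the hardness for three classes must come from.

**Theorem 1.** *Let $c$ be fixed. Given the count vectors of the segments, one can determine which proper borders are decision boundaries in time $m^{2c-2}(T\log m)^{O(1)}$.*

*Proof.* Fix an attribute. For a context $t$ consisting of segments $V^j$, let
$$X_y(t)=m_y^{1-n}\prod_j V^j_y .$$
The predictions on the two sides of a border are $\operatorname{win}(X(t)\circ u)$ and $\operatorname{win}(X(t)\circ v)$. The *support* of $t$ is the set of classes with $X_y(t)>0$.

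Let $K=4nm^2$. For each positive count $x$, fix an integer $\ell(x)$ with $|\ell(x)-K\ln x|\le1$. For $y$ in the support put $L_y(t)=\sum_j\ell(V^j_y)$. The *signature* of $t$ consists of its support and the differences $L_a(t)-L_y(t)$ for $a,y$ in the support. There are $O((nK\log m)^{c-1})$ signatures. If $t$ and $t'$ have the same signature, then for $a,y$ in their support

$$\left|\ln\frac{X_a(t)}{X_y(t)}-\ln\frac{X_a(t')}{X_y(t')}\right|\le\frac{4n}{K}=\frac1{m^2}.\tag{1}$$

For each signature that occurs we keep a few *representatives*. One is arbitrary. In addition, for every ordered pair $(a,y)$ in the support, we keep a context that minimizes $X_a/X_y$ within the signature.

The representatives are computed by adding one attribute at a time. The signature of an extended context is determined by the old signature and the new segment. Also, the extension multiplies $X_a/X_y$ by a factor depending only on the new segment. It therefore suffices to extend the old representatives. All numbers have $O(n\log m)$ bits, so the computation for all attributes meets the time bound.

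We test each proper border in the representative contexts. Suppose that no representative of some signature changes its prediction across the border. We show that no context with this signature does.

If the support has at most one class, the vectors $X(t)$ are positive multiples of each other and the claim is clear. Otherwise the best score is positive on both sides, because properness allows at most one zero in $u$ and at most one in $v$.

Assume that a representative $t$ predicts $a$ on both sides and another one, $t'$, predicts $y\ne a$ on both sides. Then $u_a,v_a,u_y,v_y$ are positive, and
$$\frac{X_a(t)}{X_y(t)}\ge\max\left\{\frac{u_y}{u_a},\frac{v_y}{v_a}\right\},\qquad \frac{X_a(t')}{X_y(t')}\le\min\left\{\frac{u_y}{u_a},\frac{v_y}{v_a}\right\}.$$
The maximum and the minimum are in the same ratio as the distinct integers $u_yv_a$ and $u_av_y$, taken in a suitable order. Each of these is at most $m^2/4$. The ratio is thus at least $1+4/m^2>e^{1/m^2}$, contradicting (1).

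Hence all representatives of the signature predict one class $a$. In any context with this signature, $X_a/X_y$ is at least as large as in the representative for $(a,y)$. So $a$ beats every other class $y$ of the support on both sides. Classes outside the support have score zero, while that of $a$ is positive. This proves the claim. ∎

Together with Lemma 1 this gives the following.

**Corollary 1.** *With two classes, the coarsest lossless discretization of a segmented sample can be computed in time $m^2(T\log m)^{O(1)}$.*

The pairwise criterion of [7] can be checked in the same way. Classes $a$ and $y$ strictly swap order exactly when $X_a/X_y$ lies strictly between $u_y/u_a$ and $v_y/v_a$. By (1), if this happens in some context, it happens at the smallest or the largest ratio within its signature. Treating one pair at a time takes polynomial time for any number of classes. Both algorithms remain polynomial if contexts are formed from arbitrary runs of consecutive segments.

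### 4.2 A Quadratic Lower Bound

We prove lower bounds for a task that asks very little of a pruning method. For a constant $0<\gamma<1$, the *$\gamma$-gap problem* is to distinguish samples with $b=T$ from samples with $b\le T^\gamma$. It is solved by any method that never discards a decision boundary and discards at least one segment border whenever $b\le T^\gamma$.

All our reductions share one construction. A *selection problem* consists of $k\ge1$ lists, each holding one to three vectors, and two nonproportional vectors $u,v$. All vectors have $c$ positive integer coordinates. A *choice* picks one vector from each list. With $P$ denoting their coordinatewise product, the choice is *sensitive* if $\operatorname{win}(P\circ u)\ne\operatorname{win}(P\circ v)$.

**Lemma 2.** *Let $c$ be fixed, let $h\ge1$, and take a selection problem with coordinates at most $H$. In time $m(k\log m)^{O(1)}$ one can construct a sample with $n=k+1$ and $m=6chH$ whose segment borders are of two kinds.*

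1. *There are $2h-1$ test borders. All of them are decision boundaries if a sensitive choice exists, and none is otherwise.*
2. *There are $O(k)$ other borders. They are always decision boundaries.*

*Proof.* The first bins of attribute $j\le k$ are the vectors of list $j$. Between consecutive ones we insert a bin holding a single example of class 0. The first bins of attribute $k+1$ are $u,v,\dots,u,v$, with $h$ repetitions. The borders between these $2h$ bins are the test borders.

So far every class has fewer than $M=6hH$ examples in every attribute. Append to each attribute $c$ class-uniform bins, for classes $0,\dots,c-1$ in this order, that bring each total to $M$. These counts are realized by a sample: take $M$ examples of each class and distribute them over the bins of each attribute separately. As the classes have equal size, the score vector of a cell is proportional to the product of its count vectors.

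Call a bin *positive* if it contains all classes. Consider a test border. If the context contains a class-uniform bin, then at most one class has a nonzero score, and it is the same class on both sides. The prediction does not change. The remaining contexts are exactly the choices. This proves the first statement.

A border between uniform bins of two classes changes the prediction in any context of positive bins. Every remaining border separates a positive bin from a uniform bin of class 0. Take a context with one uniform bin of class 1 and otherwise positive bins. The prediction is 1 on the first side. On the second side all scores vanish and the prediction is 0. ∎

With a suitable $h=k^{O(1/\gamma)}$, the lemma reduces the existence of a sensitive choice to the $\gamma$-gap problem.

To obtain the exponent two, we must encode a number to precision about $Q^{-2}$ using counts of size about $Q$. This is impossible for numbers close to a fraction with a small denominator. We move all our numbers away from such fractions by a common factor. The nested-interval argument is the one familiar from Schmidt's game [17].

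**Lemma 3.** *Given rationals $x_1,\dots,x_g\in[1,2]$ and an integer $Q\ge1$, one can find a rational $\sigma\in[1,2]$ and fractions $p_i/q_i$ with $q_i\le Q$ and*
$$|\sigma x_i-p_i/q_i|\le128g^4/Q^2 .$$
*The time needed is $Q$ times a polynomial in the input length.*

*Proof.* Let $R=2g$ and $\lambda_t=R^{-2t-2}/8$. We construct nested closed intervals $I_t$ of length $\lambda_t$, starting from $I_0=[1,1+\lambda_0]$.

At stage $t$, where $R^t\le Q$, call the points $p/(qx_i)$ with $R^t\le q<R^{t+1}$ dangerous. For fixed $i$, distinct dangerous points are more than $4\lambda_t$ apart. Thus at most one of them is within distance $\lambda_t$ of $I_t$. Split $I_t$ into $R^2>3g$ equal parts. A point is at distance less than $\lambda_{t+1}$ from at most three parts. So some part is at distance at least $\lambda_{t+1}$ from all dangerous points, and we take it as $I_{t+1}$.

Let $\sigma$ be an endpoint of the last interval, and let $\kappa=1/(8R^4)=1/(128g^4)$. By construction, $|\sigma x_i-p/q|\ge\kappa/q^2$ for all $i$, all $p$, and all $q\le Q$. Dirichlet's approximation theorem gives $q_i\le Q$ and $p_i$ with $|\sigma x_i-p_i/q_i|\le1/(q_iQ)$. The two inequalities force $q_i\ge\kappa Q$, so the error is at most $1/(\kappa Q^2)$.

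Both the relevant dangerous points and the fractions are found by running through the denominators up to $RQ$. ∎

**Theorem 2.** *Assume SETH. For no $\varepsilon>0$ and $0<\gamma<1$ can the two-class $\gamma$-gap problem be solved in time $m^{2-\varepsilon}T^{O(1)}$.*

*Proof.* We may assume $\varepsilon<1$. Take a Subset Sum instance with positive integers $w_1,\dots,w_s\le W$ and target $W$. Put $\eta=1/(3W)$ and $\rho=\eta/(5s)$.

For each $w\in\{0,w_1,\dots,w_s,W-\frac12,W+\frac12\}$, compute a rational $x_w\in[1,2]$ with $|\ln x_w-\eta w|\le\rho/2$. Apply Lemma 3 with $Q=s^{O(1)}\sqrt W$ large enough to make the error at most $\rho/4$. We obtain positive integers $p_w,q_w\le5Q$ with

$$\left|\ln(p_w/q_w)-\ln\sigma-\eta w\right|\le\rho.\tag{2}$$

Form the $s$ lists $\{(p_0,q_0),(p_{w_j},q_{w_j})\}$ and $s-1$ copies of the list $\{(q_0,p_0)\}$. Let
$$u=(q_{W-1/2},\,p_{W-1/2}),\qquad v=(q_{W+1/2},\,p_{W+1/2}).$$
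By (2), $\ln(u_1/u_0)$ and $\ln(v_1/v_0)$ are within $\rho$ of $\ln\sigma+\eta(W-\frac12)$ and $\ln\sigma+\eta(W+\frac12)$, respectively. In particular $u_1/u_0<v_1/v_0$, and a choice is sensitive exactly when
$$u_1/u_0\le P_0/P_1<v_1/v_0 .$$

A choice corresponds to a subset of the $w_j$. If its sum is $\Sigma$, then $\ln(P_0/P_1)$ is within $(2s-1)\rho$ of $\ln\sigma+\eta\Sigma$. Since $2s\rho<\eta/2$, the choice is sensitive if and only if $\Sigma=W$.

Lemma 2 yields an instance of the gap problem with $T=s^{O(1)}$ and $m=s^{O(1)}\sqrt W$. The whole reduction takes time $\sqrt W(s\log W)^{O(1)}$. The assumed algorithm would therefore solve Subset Sum in time $W^{1-\varepsilon/2}s^{O(1)}$, contradicting SETH. ∎

### 4.3 Pruning with Three Classes

We reduce from a form of exact cover. Its construction uses the variable cycles of the standard reduction to three-dimensional matching, and its encoding by primes is that of Yao's reduction to Subset Product [9].

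Take a 3-CNF formula with $s$ clauses. The ground set has three parts $G_1,G_2,G_3$.

- For a variable with $d\ge1$ occurrences, form a cycle $\mu_0,\nu_0,\dots,\mu_d,\nu_d$ with $\mu_i\in G_1$ and $\nu_i\in G_2$. Its *true* edges $\{\mu_i,\nu_i\}$ and its *false* edges $\{\nu_i,\mu_{i+1}\}$, indices modulo $d+1$, belong to the set family.
- The elements of $G_3$ are the clauses. For the $i$th occurrence of a variable, add the set consisting of its clause and the two elements of the $i$th true edge. If the occurrence is negated, use the $i$th false edge instead.

An exact cover induces a perfect matching of each cycle, which consists of all true edges or all false edges. It can cover a clause only through an edge of such a matching. Conversely, a satisfying assignment and one satisfied literal per clause give an exact cover. So an exact cover exists if and only if the formula is satisfiable.

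There are $O(s)$ elements and sets, and each set meets each part at most once. Identify the elements with distinct primes of size $O(s\log s)$. Let $w(F)$ be the product of the elements of a set $F$, and let $z^*$ be the product of all elements. A subfamily is an exact cover precisely when the product of its numbers $w(F)$ is $z^*$.

Next we show how three classes can test such a product. A *window problem* consists of lists of at most three positive fractions, and numbers $\alpha\le\beta<4\alpha$ given as products of positive fractions. All numerators and denominators are written in unary. The question is whether some product $z$ of one fraction from each list lies in $[\alpha,\beta]$.

**Lemma 4.** *A window problem can be transformed in polynomial time into a three-class selection problem with polynomially bounded coordinates, whose sensitive choices correspond to the solutions.*

*Proof.* Replace each fraction $p/q$ in a list by the vector $(pq,p^2,q^2)$. Add the list $\{(q,q,p)\}$ for each factor $p/q$ of $\alpha$, and the list $\{(p,q,p)\}$ for each factor $p/q$ of $\beta$. Let $u=(1,1,1)$ and $v=(1,2,2)$. A choice with product $z$ has

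$$P_1/P_0=z/\beta,\qquad P_2/P_0=\alpha/z.\tag{3}$$

These ratios have product $\alpha/\beta>1/4$, so one of them exceeds $1/2$. Hence class 0 strictly loses in $P\circ v$. Classes 1 and 2 are in the same order in $P\circ u$ and $P\circ v$. The choice is therefore sensitive exactly when class 0 wins in $P\circ u$, that is, when $\alpha\le z\le\beta$. ∎

**Theorem 3.** *Fix $c\ge3$ and $0<\gamma<1$. Deciding whether a given segment border is a decision boundary is NP-complete, and the $\gamma$-gap problem is NP-hard.*

*Proof.* A context is a certificate for a decision boundary. For hardness, apply Lemmas 4 and 2 to the lists $\{1,w(F)\}$ with $\alpha=\beta=z^*$. If $c>3$, let the additional coordinates of every vector in the selection problem copy coordinate 1. This changes no winner. ∎

In this reduction class 0 wins only through an exact tie, so one might hope that the hardness disappears when there are no ties. Call a sample *tie-free* if every cell with a nonzero score has a unique class of highest score.

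To avoid ties we must widen the window by a factor exponentially close to 1, and that factor must be a short product of small fractions. The pigeonhole principle shows that such factors exist, but it does not find one. We let the supposed pruning algorithm find it.

**Theorem 4.** *Fix $0<\gamma<1$. Unless P = NP, no polynomial-time algorithm solves the $\gamma$-gap problem on tie-free samples with three classes.*

*Proof.* Call a window problem *clean* if none of its products $z$ equals $\alpha$, $\beta$, or $\sqrt{\alpha\beta}$. By (3), the numbers $P_0,P_1,P_2$ are then distinct for every choice. Thus $P\circ u$ has a unique largest coordinate. So does $P\circ v$, in which class 0 strictly loses. All other cells of the sample of Lemma 2 have at most one nonzero score, so the sample is tie-free.

Hence the assumed algorithm decides clean window problems in polynomial time. Shortening a list preserves cleanness, so we can also find a solution by fixing one list at a time.

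Let $p_1,\dots,p_r$ be the first $r$ primes, and put
$$\Omega=\Big\{\prod_i p_i^{e_i}: e\in\{-1,0,1\}^r,\ e\ne0\Big\},\qquad \delta=\frac{r\ln p_r}{2^r-1}.$$
Choose $r=O(\log z^*)$ so that $e^{4\delta}<1+1/z^*$. No member of $\Omega$ is the square of a rational. The $2^r$ squarefree products of the $p_i$ have distinct logarithms in $[0,r\ln p_r]$. The quotient of the closest two is an element $\zeta\in\Omega$ with $0<\ln\zeta\le\delta$.

Start with $\omega=2\in\Omega$. In each round we search for $\zeta\in\Omega$ with $1<\zeta^2<\omega$ and replace $\omega$ by $\zeta$. The search uses $2r$ window problems. Each has $\alpha=1$, $\beta=\omega$, and the lists $\{p_i^{-2},1,p_i^2\}$, except that one list is reduced to $\{p_i^2\}$ or to $\{p_i^{-2}\}$. Together their products are exactly the numbers $z=\zeta^2$ with $\zeta\in\Omega$. These problems are clean, because $z\ne1$ and the nonsquare $\omega$ equals neither $z$ nor $z^2$. Their size does not grow from round to round, because $\omega$ always has at most $r$ factors.

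We stop when the search fails or after $r$ rounds. A failure implies $\ln\omega\le2\delta$. Each success at least halves $\ln\omega$, so the same bound holds after $r$ rounds. Thus, in polynomial time, we obtain $\omega\in\Omega$ with $1<\omega^2<1+1/z^*$.

Finally take the lists $\{1,w(F)\}$ with $\alpha=z^*/\omega$ and $\beta=z^*\omega^2$. Here $\beta/\alpha=\omega^3<4$, and all products are integers. The only integer in $[\alpha,\beta]$ is $z^*$, which differs from $\alpha$, $\beta$, and $\sqrt{\alpha\beta}$. This window problem is clean, and it is solvable exactly when the formula is satisfiable. Hence P = NP. ∎

The decision boundaries of these samples do not depend on cells of probability zero either. Lemma 2 used such cells only for a border between a positive bin and a uniform bin of class 0. Here we can instead complete the positive bin to a cell formed by a choice and $v$, in which class 0 strictly loses.

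### 4.4 On Exact Pruning with Many Classes

The bound $T^\gamma$ in the gap problem cannot be replaced by $O(\log N)$, as the next theorem shows. Its test of a box by extreme cells is standard for linear classifiers (see, e.g., [14]).

**Theorem 5.** *For any number of classes, all decision boundaries can be found in time $2^bN^{O(1)}$. Under ETH, time $2^{o(b)}N^{O(1)}$ does not suffice with three classes.*

*Proof.* Maintain a set $D$ of known decision boundaries, initially empty. It divides the space into at most $2^{|D|}$ boxes. In each box pick a cell, and let $a$ be its prediction. Then inspect the following cells of the box, whenever they exist:

- one cell with $S_a=0$;
- for each $y\ne a$, a cell maximizing $S_y/S_a\in(0,\infty]$ among those with $S_y>0$.

Each is found by treating the attributes separately.

Suppose that some cell of the box predicts $y\ne a$. If $S_y>0$ there, then $y$ also beats $a$ in the cell inspected for $y$. Otherwise all scores vanish there. Then $y=0<a$, and $a$ loses in the inspected cell with $S_a=0$. In both cases we have found two cells of the box with different predictions. Walking between them through adjacent cells of the box reveals a decision boundary outside $D$, which we add to $D$.

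After at most $b$ additions the prediction is constant on every box, and then $D$ contains all decision boundaries.

For the lower bound, the reduction of Theorem 3 with $h=1$ has $b\le T=O(s)$ and $N=s^{O(1)}$. ∎

In terms of the input size alone, the complexity is governed by the density of the primes.

**Theorem 6.** *For every fixed $c$, all decision boundaries can be found in time $2^{O(\sqrt{N/\log N})}$. For every fixed $c\ge4$, under ETH, even a single border cannot be tested in time $2^{o(\sqrt{N/\log N})}$.*

*Proof.* A context matters only through the product of its count vectors. We list the distinct products by adding one attribute at a time and removing duplicates. This takes time $(\Phi+1)^cN^{O(1)}$, where $\Phi$ is the number of products of at most $n$ integers from $[1,m]$.

The number of multisets with at most $x$ elements of $y$ types is
$$\binom{x+y}{x}=\sum_j\binom xj\binom yj\le\sum_j\frac{(xy)^j}{(j!)^2}\le e^{2\sqrt{xy}}.$$
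Counted with multiplicity, each of our products has at most $n$ prime factors above $\sqrt m$ and at most $n\log_2m$ others. There are $\pi(m)=O(m/\log m)$ primes up to $m$. Therefore
$$\ln\Phi\le2\sqrt{n\pi(m)}+2\sqrt{n\sqrt m\log_2m}=O\big(\sqrt{N/\log m}\big).$$
This proves the upper bound when $m\ge N^{1/3}$. For smaller $m$ use $\Phi\le(n+1)^m=2^{O(N^{1/3}\log N)}$.

For the lower bound we encode the exact cover instance of Sect. 4.3 so that every coordinate in the lists is 1 or a single prime. For a set $F$, let $f_i$ be its element in $G_i$, or 1 if it has none. Give $F$ the list
$$\{(1,f_1,f_2,f_3),\ (1,f_3,f_1,f_2)\},$$
where the second vector stands for selecting $F$.

Let $A_i$ be the product of $f_i$ over all sets, $Z_i$ its product over the selected sets, and $Z_i^*$ the product of the elements of $G_i$. For $i=1,2,3$, reading $i-1$ cyclically, these lists contribute $A_iZ_{i-1}/Z_i$ to $P_i/P_0$.

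A list with a single vector can multiply $P_i/P_0$ by a prime $p$: put $p$ in position $i$ and 1 elsewhere. It can also divide by $p$: put 1 in position $i$ and $p$ elsewhere. The other ratios are unaffected. With $O(s)$ such lists we supply the constant factors $Z_i^*/(A_iZ_{i-1}^*)$ and obtain
$$\frac{P_i}{P_0}=\frac{Z_{i-1}/Z_{i-1}^*}{Z_i/Z_i^*},\qquad i=1,2,3.$$

Let $u=(1,1,1,1)$ and $v=(1,2,2,2)$. The three ratios have product 1, so class 0 loses in $P\circ v$. The other classes are in the same order on both sides. A choice is thus sensitive exactly when all three ratios are at most 1, and hence all equal to 1.

This says that the three numbers $Z_i/Z_i^*$ coincide. They are built from disjoint sets of primes, so they coincide only if all of them equal 1. That is the condition for an exact cover. Further classes copy coordinate 1 as before.

Lemma 2 with $h=1$ gives $n=O(s)$ and $m=O(s\log s)$. Thus $N=O(s^2\log s)$ and $\sqrt{N/\log N}=O(s)$. Deciding the test border in time $2^{o(\sqrt{N/\log N})}$ would solve 3-SAT in time $2^{o(s)}$. ∎

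## 5 Conclusion

With two classes, the segment borders of Naïve Bayes can be pruned down to its decision boundaries in polynomial time. Under SETH, the quadratic dependence on the number of examples cannot be traded for a polynomial in the number of borders. With three classes, unless P = NP, no efficient method can guarantee to remove even one border safely, even when almost all of them are redundant. In this worst-case sense the segment borders of Elomaa and Rousu cannot be improved upon.

Our lower bounds use unsmoothed estimates and contexts that fix one value of each attribute. We have not treated smoothing, or pruning under a budget on the number of cut points. The best dependence on $T$ for two classes remains open, as does the question of whether the lower bound of Theorem 6 already holds for three classes.
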